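# Enforcing Norm Bounds on Unlinkable Model Chunks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shatter protects decentralized learning by sending pieces of each model through unlinkable virtual nodes (VNs). Unlinkability also prevents anyone from checking the norm of an update, a standard defense against poisoning. We study how much damage this permits in one-round aggregation that statistically hides everything but the sum. All nodes use the same encoder and a public seed, and are held to message quotas.

For every norm, we relate the least possible influence of a Byzantine node with $k$ VNs to how tightly a random polytope with about $k$ facets fits the unit ball. Our protocol, Sieve, turns any such polytope into an aggregator, losing a factor $2+\varepsilon$ in influence and a polylogarithmic factor in VNs. Conversely, once the number of nodes is polynomially large in the dimension, a protocol yields such a polytope in either of two cases. In the first, it resists large coalitions and is accurate whenever each honest encoding succeeds. In the second, its messages are short.

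Consequently, $\ell_\infty$ and Euclidean bounds can be enforced with at most logarithmic loss. Under either converse, $\ell_1$, nuclear and spectral bounds cannot.

## 1 Introduction

In decentralized learning (DL), nodes train a common model by repeatedly averaging their updates, and these updates leak training data. Biswas et al. [1] proposed Shatter as a defense that adds no noise. Each node splits its model into $k$ chunks and hands them to $k$ virtual nodes (VNs) that cannot be linked to it or to each other. Their analysis assumes that everyone follows the protocol. They suggest that chunking also limits active attacks, and leave the question for future work.

The two goals conflict. Defenses against poisoning commonly bound the norm of each update [2, 3], but a receiver of unlinkable chunks never sees an update. The same conflict arises in secure summation from anonymous messages [4], where one dishonest user can shift the result arbitrarily. Balle et al. [5] and Ghazi et al. [6] both raised this as an open problem.

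Suppose that honest updates have norm at most 1. We say that a protocol has *stretch* $\lambda$ if $t$ Byzantine nodes can move its output at most $\lambda t$ away from the honest sum. A trusted server that clips updates has stretch 1. We ask what stretch is possible when the only tools are unlinkable VNs and a public seed.

The answer is geometric. Let $\Lambda(N,\delta)$ be the least $\kappa$ for which a random intersection of $N$ symmetric slabs always lies inside the ball of radius $\kappa$, and contains each given point of the unit ball with probability at least $1-\delta$. Our contributions are these.

- **A protocol for every norm.** Sieve has stretch $(2+\varepsilon)\Lambda$ and uses polylogarithmically many one-bit VNs per slab. It reveals only the honest sum to any coalition, and its output has arbitrary precision (Theorem 1).
- **A matching converse.** For $n$ nodes, with $n$ polynomially large in the dimension, stretch below $\Lambda/(1+\varepsilon)$ is impossible, up to changes in the arguments of $\Lambda$ that we make explicit (Theorem 2). One version allows messages of any length, but assumes collusion resistance and accuracy for all valid encodings. The other allows bounded error and assumes no collusion resistance, but needs messages somewhat shorter than $\log n$ bits.
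- **A separation between norms.** Sieve has stretch $1+\varepsilon$ for $\ell_\infty$ and $O(\sqrt{\log(nd/\delta)})$ for the Euclidean norm on $\mathbb R^d$. Under the hypotheses of the converse and with polynomially many VNs, the optimum is $\tilde\Theta(\sqrt d)$ for $\ell_1$. It is $\tilde\Theta(\sqrt m)$ for the nuclear and spectral norms on $m\times m$ matrices (Section 6).

## 2 Background and Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $K$. Each of $n$ nodes holds an update $x_i\in K$, and the nodes want the sum.

### 2.1 Attacks on Anonymous Aggregation

**Inference.** The attacker uses the messages to learn more about the updates than their sum. Membership inference, gradient inversion and linking are examples. We require that the messages be statistically determined by the sum, which reduces all such attacks to attacks on the sum itself.

**Poisoning.** The attacker submits messages that no honest node would produce, in order to move the output.

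### 2.2 Threat Model

As in [1], the network is permissioned and VNs are unlinkable. Each VN carries one message under a public *label*, such as a chunk index. The network lets each node operate exactly $k_s\ge1$ VNs with label $s$, and $k=\sum_sk_s$. Shatter has $k_s=1$ for all $s$, and the usual shuffle model has a single label. Missing or malformed messages are replaced by a default symbol.

The adversary is computationally unbounded. It sees the seed and every honest message, though not the senders, before choosing the Byzantine messages. Honest updates are chosen independently of the seed.

## 3 Motivation behind Sieve

Three observations guide the design and the converse.

**1) Plain chunks leak, and modular shares can be poisoned.** Plain chunks distinguish the inputs $(x,-x)$ from $(0,0)$. Uniform additive shares hide this difference, but a single share can take any value in the group. We need shares that hide and are also small.

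**2) Quotas enforce slabs.** If a number is sent in unary under a fixed quota, nobody can exceed its range. Sending $N$ linear measurements in this way confines every contribution to a polytope, and nothing has to be verified.

**3) Privacy forces linearity.** A nonlinear encoding might seem able to enforce more. However, the messages depend only on the sum of the inputs. This forces the probability that a given message belongs to a node with input $x$ to be nearly affine in $x$. Probabilities are nonnegative, so each message defines a slab.

## 4 Design of Sieve

### 4.1 System Model

A *protocol* consists of quotas, a public random seed $R$, a randomized encoder shared by all nodes, and a decoder. Given $R$, the encoder maps $x\in K$ to a *codeword*: a multiset of $k_s$ messages for each label $s$. The *pool* of a set of nodes is the label-wise union of their codewords. The decoder maps $R$ and the pool of all $n$ nodes to $\mathbb R^d$. All maps and events are assumed measurable.

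**Definition 1 (Privacy).** A protocol is *$\delta$-private for $h$ nodes* if any two $h$-tuples of inputs with the same sum give laws of $(R,\text{pool})$ within total variation distance $\delta$.

A coalition's view is generated from $R$ and the honest pool. Privacy for $h$ nodes therefore protects them against the other $n-h$.

**Definition 2 (Stretch).** For each seed, the protocol declares some pairs (input, codeword) *valid*. It is *$\delta$-complete* if each fixed input gets a valid codeword with probability at least $1-\delta$. It has *stretch* $\lambda\ge1$ and *precision* $\eta$ if, for every $t$,

$$\Big\|\text{output}-\sum_{i=1}^{n-t}x_i\Big\|\le\lambda t+\eta \tag{1}$$

whenever $n-t$ nodes send valid codewords for $x_1,\dots,x_{n-t}$, whatever the other $t$ send.

It has *weak stretch* $\lambda$ if, for each $t$ and all fixed honest inputs, with probability at least $0.9$ inequality (1) holds for all Byzantine submissions simultaneously.

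**Definition 3 (Screen).** An *$(N,\delta,\kappa)$-screen* is a random list of linear functionals $\phi_1,\dots,\phi_N$ with two properties.

- *Soundness:* always, $\|u\|\le\kappa\max_p|\phi_p(u)|$ for all $u$.
- *Coverage:* for each $x\in K$, $\Pr[\max_p|\phi_p(x)|>1]\le\delta$.

We write $\Lambda(N,\delta)$ for the infimum of such $\kappa$.

### 4.2 Sieve Workflow

Let $\varepsilon,\eta\in(0,1]$ and $\delta\in(0,1)$. The seed is an $(N,\delta/4n,\kappa)$-screen. Set

$$L=\lceil\log_2(n\kappa/\eta)\rceil,\qquad \tau=\lceil\ln(80nN(L+1)/\delta)\rceil,\qquad a=\tau+1,\qquad B=\lceil4a/\varepsilon\rceil .$$

Let $b_0=B+a$, and $b_j=3a$ for $1\le j\le L$. Let $\mathcal D(c)$ be the distribution on $\mathbb Z$ with weights proportional to $e^{-\pi(y-c)^2/\tau}$.

**Encoding.** For each functional $\phi$ of the screen, a node with input $x$ takes three steps.

1. *Round at every scale.* Draw independently $w_j\sim\mathcal D(2^jB\phi(x))$ for $0\le j\le L$.
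2. *Take differences.* Set $y_0=w_0$ and $y_j=w_j-2w_{j-1}$.
3. *Send in unary.* Under label $(\phi,j)$, send $b_j+y_j$ messages $+1$ and $b_j-y_j$ messages $-1$.

The encoding is valid if $|\phi(x)|\le1$ and $|w_j-2^jB\phi(x)|\le a$ for all $\phi$ and $j$. In that case $|y_j|\le b_j$, so step 3 is possible. Otherwise the node sends $y_j=0$ under every label.

**Decoding.** Let $Y_{\phi,j}$ be half the sum of the messages under label $(\phi,j)$, and put

$$z_\phi=\frac1B\sum_{j=0}^L2^{-j}Y_{\phi,j}.$$

Output a vector $u$ minimizing $\max_\phi|\phi(u)-z_\phi|$.

## 5 Theoretical Analysis

### 5.1 Guarantees of Sieve

**Theorem 1.** *Sieve is $\delta$-private for every number of nodes from $1$ to $n$, and it is $(\delta/n)$-complete. It has precision $\eta$ and stretch $2(1+\varepsilon)\kappa$. If $N=d$, its stretch is $(1+\varepsilon)\kappa$. Each node uses $k=O(N\tau(L+1/\varepsilon))$ one-bit messages.*

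*Remark 1.* The rounding errors cancel across scales, except at the finest one. If the inputs lie on a lattice with minimum distance above $2\eta$ and all nodes send valid codewords, rounding the output gives the exact sum. The decoder need not know $t$. The proof is in Appendix A.1.

### 5.2 Limits of All Protocols

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\lambda\ge1$. Consider a protocol with $k$ messages per node and precision $\eta\le1$.*

**(A) Messages of any length.** *Let $g\ge3$. Suppose that the protocol is $\delta$-private for $g-1$ and for $g$ nodes, is $\delta$-complete, and has stretch $\lambda$. If*

$$n\ge150\,d^2\lambda^2(g+\ln2k)/\varepsilon^2\quad\text{and}\quad\delta'=600\,g^2d^2k\delta/\varepsilon<1,$$

*then $\Lambda(gk,\delta')\le(1+\varepsilon)\lambda$.*

**(B) Short messages.** *Suppose that each label has an alphabet of at most $Q$ symbols, where $Q\ge3$. Suppose that the protocol is $\delta$-private for $n$ nodes and has weak stretch $\lambda$. If*

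$$n\ge5000\,d^3\lambda^2(Q+\ln2k)/\varepsilon^2\quad\text{and}\quad\delta'=250\,d^2nkQ\delta/\varepsilon<1,$$

*then $\Lambda(kQ,\delta')\le(1+\varepsilon)\lambda$.*

*Both statements also hold for the restriction of the norm to any subspace, with $d$ replaced by its dimension.*

*Remark 2.* The encoder and decoder are otherwise arbitrary. In particular, (A) covers protocols that attach tags, link some of their messages, or run consistency checks. For $\delta\le0.1$, Sieve meets the privacy and robustness hypotheses of both parts.

With $g=3$, the two theorems determine the optimal stretch up to a factor $2+O(\varepsilon)$, a polylogarithmic change in $k$, and a polynomial factor in $\delta$. The proof is in Appendices A.2–A.4.

### 5.3 Overhead of Sieve

With $N=d$ and constant $\varepsilon$, a node sends a product of two logarithms in bits per parameter. It can describe its codeword to the anonymity layer by $d(L+1)$ counts. When $N=d$, decoding is linear. In general it is a linear program.

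## 6 Evaluation

We evaluate $\Lambda$ analytically for norms used in learning. The proofs are in Appendix A.5.

### 6.1 Screens for Common Norms

**Theorem 3.**

1. *For $\ell_\infty^d$, $\Lambda(d,0)=1$.*
2. *For $\ell_2^d$, $\Lambda(d,\delta)\le\sqrt{2\ln(2d/\delta)}$. For $1\le b\le d$ and $N=\lceil d/b\rceil5^b$, we have $\Lambda(N,\delta)\le4\sqrt{\ln(2N/\delta)/b}$. If $\delta<5^{-d}$, then $\Lambda(N,\delta)\ge\sqrt{d/(8\ln2N)}$ for all $N$.*
3. *For $\ell_1^d$, $\Lambda(d,\delta)\le\sqrt{2d\ln(2d/\delta)}$. If $\delta<1/d$, then $\Lambda(N,\delta)\ge\sqrt{d/(2\ln2N)}$.*
4. *For the nuclear and spectral norms on $m\times m$ matrices, $\Lambda(m^2,\delta)\le\sqrt{2m\ln(2m^2/\delta)}$. For the spectral norm, if $m$ is a power of two and $\delta<m^{-2}$, then $\Lambda(N,\delta)\ge\sqrt m/(2\ln(2Nm))$.*

**Corollary 4.** *There are absolute constants $c,C>0$ with the following property. Take a protocol with the privacy, completeness, precision and stretch assumed in Theorem 2(A), with $g=3$. Let $b\ge2$ be an integer with $n\ge b^C\ln2k$ and $\delta\le1/(b^Ck)$. Then the lower bounds below hold.*

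| Norm | Stretch of Sieve, with $N=d$ and $\sigma=\ln(8nd/\delta)$ | Lower bound on $\lambda$ | Further condition |
|---|---|---|---|
| $\ell_\infty^d$ | $1+\varepsilon$ | $1$ | none |
| $\ell_2^d$ | $(1+\varepsilon)\sqrt{2\sigma}$ | $c\sqrt{b/\ln2k}$ | $b\le d$ and $\delta\le5^{-b}/(b^Ck)$ |
| $\ell_1^d$ | $(1+\varepsilon)\sqrt{2d\sigma}$ | $c\sqrt{b/\ln2k}$ | $b\le d$ |
| nuclear | $(1+\varepsilon)\sqrt{2m\sigma}$ | $c\sqrt{b/\ln2k}$ | $b\le m$ |
| spectral | $(1+\varepsilon)\sqrt{2m\sigma}$ | $c\sqrt b/\ln(2kb)$ | $b\le m$ |

*The same bounds hold in the setting of Theorem 2(B), provided $n\ge b^C(Q+\ln2k)$. There, replace $k$ by $kQ$ in the lower bounds and by $nkQ$ in the conditions on $\delta$.*

*Remark 3.* Taking $b=d$ or $b=m$ gives the separation stated in the introduction. If $n$ is smaller, one can still take $b$ to be a fixed power of $n/\ln 2k$ in case (A), provided $\delta$ is small enough.

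### 6.2 Varying the Number of VNs

**Corollary 5.** *Consider the Euclidean norm with $d\ge2$ and $\delta=\eta=2^{-\sigma}$. Suppose that $\sigma\le d$, $d^C\le k\le2^{\sigma/2}$ and $\sigma^C\le n\le2^\sigma$, for a large absolute constant $C$. Among $\delta$-complete protocols that are $\delta$-private for every number of nodes, the least stretch is*

$$\Theta\big(\sqrt{\sigma/\log k}\big).$$

### 6.3 Sparse Exchange

In Shatter each VN hears from only $r$ others. Sieve also works with a sample of the pool, and sampling cannot reduce privacy.

**Proposition 6.** *Run Euclidean Sieve with $N=d$ and the rotation screen of Appendix A.5. Suppose that a receiver draws $rk_s$ independent uniform messages from each label $s$ of the pool. Given the seed and the pool, it obtains an unbiased estimate of $\mathrm{output}/n$ with total variance at most $1/(2r)$.*

## 7 Related Work

**Aggregation from anonymity.** Ishai et al. [4] introduced summation by shuffled additive shares, and [5, 6] reduced the number of messages. The common encoder and the exact correctness required in [6] correspond to our setting (A). These works do not bound Byzantine influence.

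**Poisoning under differential privacy.** Cheu, Smith and Ullman [7] showed that local privacy amplifies manipulation, including by $\sqrt d$ in $\ell_1$. Cheu and Zhilyaev [8] resist manipulation of shuffled histograms by using a fixed number of bounded messages. Wang et al. [9] obtain polylogarithmic influence per attacker for scalar sums, using a hierarchy of shufflers in place of quotas. These protocols add noise to the output. For $d=1$, Theorem 1 answers the question of [5] under quotas, with stretch $1+\varepsilon$ and statistical security. We know of no earlier characterization for vector norms.

**Cryptographic validation.** Prio [10], PINE [11] and RoFL [3] verify norm bounds using non-colluding servers or computational assumptions. They lie outside our model.

**Borrowed techniques.** Hiding everything but a sum with cancelling noise and an integer change of basis is due to Ghazi et al. [12]. Our rounding is a variant of randomized gadget decomposition [13], and Lemma 7 is a one-dimensional case of discrete Gaussian convolution [14]. Kairouz et al. [15] combine discrete Gaussians with random rotations for private aggregation. The estimates in Theorem 3 follow standard arguments for approximating balls by polytopes [16, 17]. Lemma 8 is a stability statement of Hyers' type [18]. The main new step is the extraction of a screen from an arbitrary protocol.

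## 8 Final Remarks

Unlinkable VNs can provide privacy and resistance to poisoning together, but only as far as a polytope allows.

**Choosing $k$.** A sound screen has at least $d$ functionals. Under Theorem 2(A) with $g=3$, a protocol therefore needs $k\ge d/3$. For the Euclidean norm, going far beyond $d$ VNs gains only a factor $\sqrt{\log k}$.

**Choosing the norm.** Euclidean clipping survives anonymization almost intact. For $\ell_1$, nuclear or spectral clipping, Corollary 4 shows that enforcing a Euclidean bound instead is optimal up to logarithmic factors.

**What remains open.** The converse does not cover long messages combined with either weak stretch or the absence of collusion resistance. It also does not cover node-specific encoders, interaction, computational security, or differential privacy in place of Definition 1.

## A Postponed Proofs

### A.1 Proof of Theorem 1

**Lemma 7.** *Let $\tau\ge5$ and $c,c'\in\mathbb R$.*

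1. *A sample of $\mathcal D(c)$ is farther than $\tau+1$ from $c$ with probability at most $2e^{-\pi\tau}$.*
2. *The convolutions $\mathcal D(c)*\mathcal D(c')$ and $\mathcal D(c+c')*\mathcal D(0)$ are within total variation distance $18e^{-\pi\tau/2}$.*

*Proof.* For $v\ge1$, Poisson summation gives

$$\sum_{y\in\mathbb Z}e^{-\pi(y-c)^2/v}=\sqrt v\sum_{\nu\in\mathbb Z}e^{-\pi v\nu^2}\cos(2\pi\nu c)\in\sqrt v\,[1-3e^{-\pi v},\,1+3e^{-\pi v}].$$

For (1), the weight of the two tails is at most $2\int_\tau^\infty e^{-\pi u^2/\tau}du\le\sqrt\tau e^{-\pi\tau}$. The total weight is at least $\sqrt\tau/2$.

For (2), use the identity

$$(y-c)^2+(u-y-c')^2=\tfrac12(u-c-c')^2+2\big(y-\tfrac{u+c-c'}2\big)^2 .$$

Put $\vartheta=3e^{-\pi\tau/2}$. Summing over $y$ shows that the mass of $\mathcal D(c)*\mathcal D(c')$ at $u$ equals $(2\tau)^{-1/2}e^{-\pi(u-c-c')^2/2\tau}$ times a factor between $(1-\vartheta)/(1+\vartheta)^2$ and $(1+\vartheta)/(1-\vartheta)^2$. The same holds for $\mathcal D(c+c')*\mathcal D(0)$. The ratio of the two masses is thus at least $\big(\frac{1-\vartheta}{1+\vartheta}\big)^3\ge1-6\vartheta$ everywhere. ∎

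**Completeness.** An encoding fails with probability at most $\delta/4n+2N(L+1)e^{-\pi\tau}\le\delta/n$.

**Privacy.** Consider $h\le n$ nodes whose inputs have sum $S$. Let each draw all its roundings, whether or not its encoding is valid, and let $W_{\phi,j}$ be the sum of their values $w_j$ for $\phi$. If no encoding fails, the pool is a fixed function of these sums.

Given $R$, the sums are independent. Applying Lemma 7(2) $h-1$ times shows that $W_{\phi,j}$ is within $18he^{-\pi\tau/2}$ of

$$\mathcal D(2^jB\phi(S))*\mathcal D(0)^{*(h-1)}.$$

Adding the failure probability, $(R,\text{pool})$ is within

$$\delta/4+20nN(L+1)e^{-\tau}\le\delta/2$$

of a law that depends only on $S$ and $h$. The triangle inequality gives $\delta$-privacy.

**Stretch.** A valid codeword contributes $B^{-1}\sum_j2^{-j}y_j=2^{-L}w_L/B$ to $z_\phi$. This is within $2^{-L}a/B\le2^{-L}/4$ of $\phi(x)$. An arbitrary codeword contributes at most

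$$B^{-1}\sum_j2^{-j}b_j\le(B+4a)/B\le1+\varepsilon$$

in absolute value. So if $S$ is the sum of the validly encoded inputs, then for all $\phi$,

$$|z_\phi-\phi(S)|\le E:=(1+\varepsilon)t+n2^{-L}/4 .$$

The output $u$ fits the $z_\phi$ at least as well as $S$ does, so $\max_\phi|\phi(u-S)|\le2E$. Soundness gives $\|u-S\|\le2\kappa E\le2(1+\varepsilon)\kappa t+\eta$.

If $N=d$, soundness makes the functionals a basis. Then $\phi(u)=z_\phi$ exactly, and the factor 2 disappears.

Finally, $k=N(2(B+a)+6aL)$. ∎

### A.2 Two Lemmas for Theorem 2

By Auerbach's lemma, there is a basis $e_1,\dots,e_d$ of unit vectors such that every $x=\sum_jc_je_j$ has $|c_j|\le\|x\|$. Fix such a basis and put $\alpha=\varepsilon/8$.

**Lemma 8 (Linearization).** *Let $f$ be a bounded odd map from $K$ to a seminormed space with seminorm $|\cdot|_*$. Suppose that $|f(x)+f(y)-f(x+y)|_*\le\beta$ whenever $x,y,x+y\in K$. Let $T$ be the linear map with $Te_j=f(e_j)$. Then $|f(x)-Tx|_*\le6d^2\beta$ for all $x\in K$.*

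*Proof.* Fix $x\in K$. For $c\in[0,1]$ let $\psi(c)=f(cx)-cf(x)$, and let $S=\sup_c|\psi(c)|_*<\infty$.

For $c\le1/2$, comparing $2\psi(c)$ with $\psi(2c)$ gives $|\psi(c)|_*\le(S+\beta)/2$. For $c\ge1/2$, since $\psi(1)=0$, we get $|\psi(c)|_*\le|\psi(1-c)|_*+\beta\le(S+3\beta)/2$. Hence $S\le3\beta$. By oddness,

$$|f(cx)-cf(x)|_*\le3\beta\qquad(|c|\le1).$$

Now write $x=\sum_jc_je_j$. All partial sums of $\sum_jc_je_j/d$ lie in $K$. Replace $f(x)$ by $d\,f(x/d)$, then by $d\sum_jf(c_je_j/d)$, and then by $\sum_jc_jf(e_j)$. The three errors are at most $3d\beta$, $d(d-1)\beta$ and $3d^2\beta$, which total at most $6d^2\beta$. ∎

For the next lemma, take a finite set of *slots*, each carrying a label and a message. A vector of nonnegative integer counts on the slots represents a label-wise multiset of messages. We write $\|\cdot\|_{1,s}$ and $\|\cdot\|_{2,s}$ for norms over the slots of label $s$.

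**Lemma 9 (Collision).** *Let $\Gamma\ge3$, $G=\Gamma+\ln2k$ and $t=\lceil48d\lambda G/\varepsilon^2\rceil$. For each $x\in\{\pm e_j\}$, let $A_x$ be a random count vector with total $k_s$ on every label $s$ and with mean $q_x$. Suppose that*

$$(\text{number of slots of label }s)\cdot\mathbb E\|A_x\|_{2,s}^2\le\Gamma k_s^2 .$$

*Define $T$ linearly by $Te_j=(q_{e_j}-q_{-e_j})/2$, and suppose that some unit vector $u$ satisfies*

$$\|Tu\|_{1,s}\le\frac{(1+\alpha)k_s}{(1+\varepsilon)\lambda}\quad\text{for all }s. \tag{2}$$

*Then there is $v=\sum_jv_je_j$, with integers $v_j$, such that $h:=\sum_j|v_j|\le2d\lambda t$ and $\|v\|>\lambda t+1$, and the following holds.*

*Let $X$ be the sum over $j$ of $|v_j|$ independent copies of $A_{\operatorname{sgn}(v_j)e_j}$. Let $X'$ be an independent such sum with the signs reversed. With probability at least $1/2$, one can add $t$ codewords to $X$ and $t$ codewords to $X'$ so that the resulting multisets are equal.*

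*Proof.* Obtain $v$ by rounding the coordinates of $(1+\alpha)\lambda tu$ to the nearest integers. Then $h\le d((1+\alpha)\lambda t+1/2)\le2d\lambda t$. Since $\alpha\lambda t\ge18d$, we also have

$$\|v\|\ge(1+\alpha)\lambda t-d/2>\lambda t+1 .$$

We have $\|Te_j\|_{1,s}\le k_s$ and $(1+\alpha)^2/(1+\varepsilon)\le1-\varepsilon/3$. So (2) gives

$$\|Tv\|_{1,s}\le k_s\big((1-\varepsilon/3)t+d/2\big).$$

The mean of $X-X'$ is $2Tv$. Let $\Delta_s=\|X-X'-2Tv\|_{1,s}$. By Cauchy–Schwarz and independence, $\mathbb E\Delta_s\le k_s\sqrt{2\Gamma h}$.

Changing one of the $2h$ samples changes $\Delta_s$ by at most $2k_s$. By McDiarmid's inequality, $\Delta_s$ exceeds its mean by $2k_s\sqrt{h\ln2k}$ with probability at most $1/(2k)$. There are at most $k$ labels. So with probability at least $1/2$, every label has $\Delta_s\le k_s\sqrt{6hG}$, and then

$$\tfrac12\|X-X'\|_{1,s}\le k_s\Big((1-\varepsilon/3)t+d/2+\sqrt{3d\lambda tG}\Big)\le tk_s .$$

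The last step uses $\sqrt{3d\lambda tG}\le\varepsilon t/4$ and $d/2\le\varepsilon t/12$.

On each label, $X$ and $X'$ have the same total. Hence $(X'-X)_+$ and $(X-X')_+$ have the same total there, at most $tk_s$. Pad both with the same filler messages up to $tk_s$, and add them to $X$ and $X'$ respectively. ∎

Note that $t\le49d\lambda G/\varepsilon^2$.

### A.3 Proof of Theorem 2(A)

**Step 1: posteriors.** Run the encoder on $g$ nodes and list their pool, with each label in uniformly random order. Let $M$ consist of the seed and this list. The slots are its $gk$ positions. Let $U_i$ be the set of positions that came from node $i$. Write $P_0$ and $\mathbb E_0$ for the law of $M$, and expectation under it, when all inputs are zero.

For $x\in K$, let $\nu_x(\cdot\mid M)$ be the conditional law of $U_1$ under the inputs $(x,-x,0,\dots,0)$. Choose a version that is defined for every $M$ and supported on sets with $k_s$ positions of each label $s$.

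Let $\pi_x(M)$ be the $\nu_x$-probability that the selected messages are not a valid codeword for $x$. Completeness and privacy for $g$ nodes give $\mathbb E_0\pi_x\le2\delta$. Let $\mu_x$ be $\nu_x$ conditioned on validity if $\pi_x<1$, and let $\mu_x=\nu_x$ otherwise.

*Claim: if the $g$ inputs sum to zero, the law of $(M,U_i)$ is within $4\delta$ of $P_0\otimes\mu_{x_i}$.*

The encoder is common, so we may take $i=1$. The pair $(M,U_1)$ is generated from the seed and the pool of the other $g-1$ nodes, by a random map that depends only on $x_1$. Changing their inputs to $(-x_1,0,\dots,0)$ therefore costs $\delta$. Changing the marginal law of $M$ to $P_0$ costs $\delta$. Changing $\nu_{x_1}$ to $\mu_{x_1}$ costs at most $\mathbb E_0\pi_{x_1}\le2\delta$. This proves the claim.

**Step 2: approximate linearity.** Let $q_x(M)\in[0,1]^{gk}$ be the mean indicator vector of a set drawn from $\mu_x$. For vector functions of $M$, put $|F|_*=\mathbb E_0\|F(M)\|_1$.

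Take inputs with sum zero and any function $\omega(M)\in[-1,1]^{gk}$. The sets $U_i$ partition the positions, so

$$\sum_i\sum_{p\in U_i}\omega_p=\sum_p\omega_p .$$

Take expectations. By the claim, the $i$-th term on the left is within $8k\delta$ of $\mathbb E_0\langle\omega,q_{x_i}\rangle$. By privacy, the right side is within $2gk\delta$ of $\mathbb E_0\sum_p\omega_p$. Maximizing over $\omega$ gives, whenever $x,y,z\in K$ and $x+y+z=0$,

$$|q_x+q_y+q_z+(g-3)q_0-\mathbf 1|_*\le\beta:=10gk\delta. \tag{3}$$

Put $f(x)=(q_x-q_{-x})/2$. Applying (3) to $(x,y,z)$ and to $(-x,-y,-z)$ shows that $f$ satisfies the hypothesis of Lemma 8. Applying it to $(x,-x,0)$ and to $(0,0,0)$ gives

$$\big|(q_x+q_{-x})/2-\mathbf 1/g\big|_*\le\beta .$$

The vectors $q_{\pm x}$ are nonnegative, so $|f(x)|\le(q_x+q_{-x})/2$ in each coordinate. The linear map $T=T_M$ of Lemma 8 therefore satisfies

$$\mathbb E_0\sum_p\big(|(Tx)_p|-1/g\big)_+\le7d^2\beta\qquad(x\in K). \tag{4}$$

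**Step 3: coverage.** Draw $M$ from $P_0$ and define $\phi_p(x)=g\,(Tx)_p/(1+\alpha)$. By (4) and Markov's inequality, each $x\in K$ has $\max_p|\phi_p(x)|>1$ with probability at most

$$7d^2\beta g/\alpha=560g^2d^2k\delta/\varepsilon .$$

Call $M$ *good* if $\pi_{\pm e_j}(M)<1$ for all $j$. The probability that $M$ is not good is at most $4d\delta$. The two probabilities total at most $\delta'<1$.

**Step 4: soundness.** Fix a good $M$. Suppose that a unit vector $u$ has $\max_p|\phi_p(u)|<1/((1+\varepsilon)\lambda)$. Label $s$ has $gk_s$ slots, so (2) holds.

Apply Lemma 9 with $\Gamma=g$, taking $A_x$ to be the indicator of a set drawn from $\mu_x(\cdot\mid M)$. Here $\|A_x\|_{2,s}^2=k_s$, and every sample is a valid codeword for $x$. We obtain $h$ valid codewords whose inputs sum to $v$, and $h$ valid codewords whose inputs sum to $-v$. Adding $t$ Byzantine codewords to each family makes the two pools equal.

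By hypothesis $h+t\le3d\lambda t\le n$. Let the remaining nodes send the same valid codewords in both executions. The decoder then returns the same output in both, while the honest sums differ by $2v$. By (1), $\|v\|\le\lambda t+\eta$. This contradicts $\|v\|>\lambda t+1$.

Thus every good $M$ gives a list that is sound with $\kappa=(1+\varepsilon)\lambda$. When $M$ is not good, use the list of one fixed good $M$ instead. The result is a $(gk,\delta',(1+\varepsilon)\lambda)$-screen. ∎

### A.4 Proof of Theorem 2(B)

**Linearity and coverage.** The slots are now the pairs (label, symbol), padded to $Q$ slots per label. Let $q_x(R)$ be the expected count vector of an encoding of $x$, given the seed. Put $|F|_*=\mathbb E\|F(R)\|_1$.

For $x+y+z=0$, compare the inputs $(x,y,z,0,\dots,0)$ with the all-zero inputs. The pool has $nk$ messages, so privacy gives

$$|q_x+q_y+q_z-3q_0|_*\le\beta:=2nk\delta .$$

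As in Step 2 above, Lemma 8 applies to $f(x)=(q_x-q_{-x})/2$, and

$$\mathbb E\sum_p\big(|(Tx)_p|-q_{0,p}\big)_+\le7d^2\beta .$$

For a slot $p$ of label $s$, define $\phi_p(x)=(Tx)_p/(q_{0,p}+\alpha k_s/Q)$. By Markov's inequality, each $x\in K$ fails coverage with probability at most $7d^2\beta Q/\alpha=112d^2nkQ\delta/\varepsilon$.

**Soundness for most seeds.** Call $R$ *unsound* if these functionals are not sound with $\kappa=(1+\varepsilon)\lambda$. The denominators on label $s$ sum to $(1+\alpha)k_s$, so an unsound seed admits a unit vector satisfying (2).

Lemma 9, with $\Gamma=Q$ and $A_x$ an encoding of $x$, then supplies a vector $v(R)$. It ranges over a finite set and can be chosen measurably. Put $v(R)=0$ for sound seeds.

Since $v$ depends on the seed, we hide it in random inputs. Let $H=\lceil40d\lambda t\rceil$, and draw $i$ uniformly from $\{-H,\dots,H\}^d$, independently of $R$. For each $j$, reserve a block of $2H$ honest nodes. The first $H+i_j$ of them hold $e_j$ and the rest hold $-e_j$. Let $t$ nodes be Byzantine and let all others hold zero. The hypothesis on $n$ gives $2Hd+t\le n$. This is the first execution.

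If $i+v(R)$ lies in the same cube, form a second execution with $i+v(R)$ in place of $i$. The $h$ nodes whose inputs change encode afresh, and the others keep their codewords. The two honest sums differ by $2v$.

The guarantee of weak stretch fails in the first execution with probability at most $0.1$. Given $R$, the vector $i+v(R)$ takes each value in the cube with at most the uniform probability. So the probability that the second execution exists and its guarantee fails is also at most $0.1$.

Given an unsound seed, the second execution exists with probability at least $1-h/(2H+1)\ge39/40$. Given also $i$, the old and new codewords of the $h$ nodes are distributed as in Lemma 9. With probability at least $1/2$, the Byzantine nodes can then make the two pools equal. In that event one of the two guarantees fails, because $\|v\|>\lambda t+1$. Hence

$$\tfrac{39}{80}\Pr[R\text{ is unsound}]\le0.2,$$

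and $R$ is sound with probability more than $1/2$.

Conditioning on a sound seed at most doubles the probability of failing coverage. This gives a screen with at most $kQ$ functionals and the required parameters.

Both parts use only inputs from the space under study, together with the triangle inequality for the output. They therefore apply to any subspace. ∎

### A.5 Proofs for Section 6

**Upper bounds in Theorem 3.** For $\ell_\infty$, use the coordinates.

For $\ell_2$, let $O$ be a uniformly random orthogonal matrix. For a unit vector $u$ and $\|x\|_2\le1$,

$$\Pr[|\langle Ou,x\rangle|>\theta]\le2e^{-d\theta^2/2}.$$

Given unit vectors $u_1,\dots,u_N$, put $\theta=\sqrt{2\ln(2N/\delta)/d}$ and $\phi_p=\langle Ou_p,\cdot\rangle/\theta$. Coverage follows from a union bound.

An orthonormal basis gives soundness with $\kappa=\theta\sqrt d$. This is the *rotation screen*.

Alternatively, split the coordinates into $\lceil d/b\rceil$ blocks of size at most $b$. In each block take a $1/2$-net of the unit sphere, which needs at most $5^b$ points. Some block carries at least a $1/\lceil d/b\rceil$ share of the squared norm of any vector. So $\kappa=2\theta\sqrt{\lceil d/b\rceil}\le4\sqrt{\ln(2N/\delta)/b}$.

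The other upper bounds follow by rescaling the rotation screen. The $\ell_1$ norm is within a factor $\sqrt d$ of the Euclidean norm. The nuclear and spectral norms are within a factor $\sqrt m$ of the Frobenius norm.

**Lower bounds in Theorem 3.** Write $\phi_p=\langle u_p,\cdot\rangle$. We use two facts.

First, for any set of fewer than $1/\delta$ points of $K$, some outcome of the screen covers all of them.

Second, for any vectors $u_1,\dots,u_N$, there is a sign vector $\xi$ with

$$|\langle u_p,\xi\rangle|\le\|u_p\|_2\sqrt{2\ln2N}\quad\text{for all }p. \tag{5}$$

This follows from the bound on the expected maximum of subgaussian variables.

For $\ell_2$, cover a $1/2$-net of the sphere. Then $\|u_p\|_2\le2$, and soundness at $\xi$ gives $\sqrt d\le2\kappa\sqrt{2\ln2N}$.

For $\ell_1$, cover the coordinate vectors. Then $\|u_p\|_2\le\sqrt d$, and soundness at $\xi$ gives $d\le\kappa\sqrt{2d\ln2N}$.

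For the spectral norm, take the $m^2$ products of a cyclic shift matrix with a diagonal matrix whose diagonal is a row of a fixed Hadamard matrix. Each has spectral norm 1. Together they form an orthogonal basis whose elements have Frobenius norm $\sqrt m$. Covering them forces $\|u_p\|_F\le\sqrt m$.

Apply (5) to the $Nm$ rows of the matrices $u_p$. This gives a sign vector $\zeta$ with $\|u_p\zeta\|_2\le\sqrt{2m\ln(2Nm)}$ for all $p$. Apply (5) again to the vectors $u_p\zeta$. This gives $\xi$ with $|\xi^\top u_p\zeta|\le2\sqrt m\ln(2Nm)$ for all $p$. The matrix $\xi\zeta^\top$ has spectral norm $m$, so soundness gives the bound. ∎

**Proof of Corollary 4.** The column for Sieve combines Theorems 1 and 3.

For the lower bounds, we may assume $\lambda\le\sqrt b$. Apply Theorem 2 with $\varepsilon=1$ to a subspace, and then apply Theorem 3. For $\ell_2$ and $\ell_1$, use $b$ coordinates. For the nuclear norm, use $b$ diagonal entries, on which the norm is $\ell_1$. For the spectral norm, use a square submatrix whose side is the largest power of two not exceeding $b$.

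Each subspace has dimension at most $b^2$. For large $C$, the assumptions on $n$ and $\delta$ therefore imply those of both theorems. ∎

**Proof of Corollary 5.** The hypotheses force $\sigma\ge2C$. For the lower bound, apply Corollary 4 with $b=\lfloor\sigma/10\rfloor$.

For the upper bound, use the block screen with $b=\lfloor\frac12\log_5k\rfloor$. Then $N\le d\sqrt k$ and $\kappa=O(\sqrt{\sigma/\log k})$. Both $\tau$ and $L$ are $O(\sigma)$. With $\varepsilon=1$, Sieve uses $O(d\sqrt k\,\sigma^2)\le k$ messages, and any spare VNs send a constant. ∎

**Proof of Proposition 6.** The quantity $Y_{\phi,j}/n$ is $b_j$ times the mean sign under label $(\phi,j)$. Replace this mean by the mean of the $2rb_j$ sampled signs. This gives an unbiased estimate of $z_\phi/n$ with variance at most

$$\frac1{B^2}\sum_j4^{-j}\frac{b_j}{2r}\le\frac{B+2a}{2rB^2}\le\frac1{rB}.$$

The decoder is $\kappa/\sqrt d$ times an orthogonal map applied to $(z_\phi)_\phi$. The total variance is therefore at most $\kappa^2/(rB)$. Finally, $\kappa^2=2\ln(8nd/\delta)\le2a$ and $B\ge4a$. ∎
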